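# Choosing the hierarchy in static multilevel reverse Stackelberg games: existence and construction of affine strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Static reverse Stackelberg games with $n$ levels are studied when the order of the followers may be chosen. The decision spaces are unconstrained and finite dimensional, and the followers' costs are differentiable and strictly convex (a weaker condition suffices). Strategies are called optimal if the leader's desired point is the unique team optimum of each follower under the strategies announced above him. For a given order, optimal affine strategies may fail to exist even when every player influences every follower. In this paper it is shown that they exist for some order if and only if every group of followers with nonzero gradients is influenced, to first order, from outside the group. No rank or genericity assumption is needed, and for rational gradients the order is found in polynomial time. Moreover, the order can be chosen so that the gain of the strategies is bounded in terms of $n$ and the relative strength of the influences alone, with the best possible exponent of that strength. The existence problem remains polynomial when seniority classes are prescribed, but it is NP-complete when the order of some disjoint pairs of followers is prescribed.

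## 1. Introduction

Many decentralized systems are run through a chain of command, in which each decision maker tells those below how he will react to their choices. Reverse Stackelberg games, also called incentive problems, model this situation [5]. The leader announces a function of the followers' decisions, the next player does the same for the remaining players, and so on down the chain. The leader's aim is to make her preferred outcome the best one for everybody.

For two levels, the existence of optimal affine strategies was studied geometrically by Zheng and Başar [14] and by Groot, De Schutter and Hellendoorn [4]. More levels were treated by Başar [1] and by Mizukami and Wu [9], and recently in a stochastic differential setting by Xiang and Shi [13]. The closest work is that of Worku, Tsegaw and Kassa [12]. Under geometric hypotheses on the sublevel sets, they obtain optimal affine strategies in a trilevel game when
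$$\nabla_{u^1}J_2\ne0\quad\text{and}\quad \nabla_{u^2}\bar J_3\ne0$$
at the desired point. Here $\bar J_3$ is the third player's cost after the leader's strategy has been substituted. They propose to repeat this step for further levels. However, the substitution can cancel the influence of a player on the next one, and then no optimal affine strategies need exist.

All these works take the hierarchy as given. Hu et al. [6] optimize the order of play by branch and bound, but in ordinary Stackelberg games. It seems not to have been asked *when the followers can be ranked so that optimal affine reverse Stackelberg strategies exist*.

In this article we answer this question for unconstrained games that satisfy Assumption 1 below. There is an evident obstruction: a group of followers with nonzero gradients whose costs do not depend, to first order, on anyone outside the group. We prove that it is the only one (Theorem 3.3). Thus a suitable ranking avoids all harmful cancellations, and its existence depends only on the zero pattern of the gradients. This holds although just one of the $(n-1)!$ rankings may work. The criterion resembles the accessibility condition in Lin's theorem on structural controllability [8]. That theorem concerns generic values of the nonzero entries, whereas ours holds for all values. A related question on pivot orders, for symmetric binary matrices, is studied in [2].

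The second contribution is quantitative. In a fixed hierarchy, a near cancellation can force arbitrarily strong reactions to small deviations. Suppose that the followers can be arranged in $L$ layers so that each is at most $\kappa\ge1$ times as sensitive to his own and later layers as to the leader and earlier layers. We construct a hierarchy and optimal strategies of gain at most $(16n^6)^{n-1}\kappa^L$, in any dimensions, and we show that gain $\kappa^L$ can be unavoidable (Theorem 4.3).

Section 2 formulates the problem. Section 3 contains the existence theorem, and Section 4 the construction with bounded gain. Section 5 treats restrictions on the ranking. Section 6 concludes.

## 2. Preliminaries and Problem Formulation

There are $n\ge2$ players. Player $j$ chooses $u^j\in\mathbb R^{m_j}$, where $m_j\ge1$, and has cost $J_j(u)$, where $u=(u^1,\dots,u^n)$. Player 1 is the leader and $F=\{2,\dots,n\}$ is the set of followers. We translate the leader's desired point to $u=0$.

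A *hierarchy* is an ordering $\pi=(\pi_1,\dots,\pi_n)$ of the players with $\pi_1=1$. We write $i\prec j$ if $i$ is ranked above $j$, and put $S_k=\{\pi_1,\dots,\pi_k\}$. A *chain of strategies* consists of maps
$$u^{\pi_k}=\gamma^k(u^{\pi_{k+1}},\dots,u^{\pi_n}),\qquad \gamma^k(0)=0,\qquad k=1,\dots,n-1. \tag{1}$$
Let $V_k$ be the set of points that satisfy the first $k$ equations in (1). The decisions of the players outside $S_k$ are free coordinates on $V_k$.

The chain is *optimal* if $0$ is the unique minimizer of $J_{\pi_{k+1}}$ on $V_k$ for $k=1,\dots,n-1$. So no follower can improve on the desired point, even with the cooperation of everyone below him. For $n=3$ this is the definition in [12]. A hierarchy is *admissible* if it has an optimal chain of affine strategies.

For $i\in F$ put $g_i=\nabla J_i(0)$, with blocks $g_{ij}=\nabla_{u^j}J_i(0)$. The following assumption is made throughout.

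**Assumption 1.** For each $i\in F$, the cost $J_i$ is differentiable at $0$, and $J_i(u)>J_i(0)$ whenever $u\neq0$ and $\langle g_i,u\rangle=0$.

This holds for differentiable strictly convex costs. It also holds if $g_i\ne0$ and $0$ is an exposed point of the convex hull of $\{J_i\le J_i(0)\}$, as is assumed for the middle player in the nonconvex case of [12].

For an affine chain each $V_k$ is a linear subspace. By Assumption 1, such a chain is optimal if and only if
$$g_{\pi_{k+1}}\perp V_k,\qquad k=1,\dots,n-1. \tag{2}$$

Let $G$ be the matrix with rows $g_i^\top$, $i\in F$. It has $n-1$ rows and $n$ blocks of columns. For sets of players $A$ and $B$, let $G[A,B]$ be the submatrix with the rows of the *followers* in $A$ and the column blocks of the players in $B$. Every matrix $G$ comes from a game satisfying Assumption 1, namely
$$J_1(u)=\langle u,u\rangle,\qquad J_i(u)=\langle u,u\rangle+\langle g_i,u\rangle\quad(i\in F). \tag{3}$$
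All our examples have this form. When the players are scalar, $e_j$ is the coordinate vector of player $j$.

## 3. Existence of an Admissible Hierarchy

We first reduce the admissibility of a given hierarchy to linear equations. We then show how to choose the hierarchy so that all these equations are solvable.

### 3.1. A fixed hierarchy

**Lemma 3.1.** *For a hierarchy $\pi$ the following are equivalent.*

*(i) $\pi$ is admissible.*

*(ii) Every nonzero vector $\sum_{i\in F} c_ig_i$ has a nonzero block at a player ranked strictly above the lowest follower $i$ with $c_i\ne0$.*

*(iii) For each $k=2,\dots,n$ there are matrices $R_{jk}$, $j\in S_{k-1}$, such that*
$$G[S_k,\pi_k]+\sum_{j\in S_{k-1}}G[S_k,j]\,R_{jk}=0. \tag{4}$$

*Proof.* Assume (i). Let $z=\sum c_ig_i$, and let $\pi_k$ be the lowest follower used. The spaces $V_l$ decrease with $l$, so (2) gives $z\perp V_{k-1}$. The blocks outside $S_{k-1}$ are free coordinates on $V_{k-1}$. Hence, if $z$ vanishes on $S_{k-1}$, then $z=0$. This proves (ii).

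Assume (ii). Every row vector that annihilates $G[S_k,S_{k-1}]$ then annihilates $G[S_k,\pi_k]$. This is the solvability condition for (4).

Assume (iii). For $y\in\mathbb R^{m_{\pi_k}}$, let $T_ky$ have block $y$ at $\pi_k$, blocks $R_{jk}y$ at $j\in S_{k-1}$, and zero blocks elsewhere. In the order $\pi$, the matrix $T=[T_1|\cdots|T_n]$ is block upper triangular with identity diagonal blocks, and so is $T^{-1}$. Setting the $k$th block of $T^{-1}u$ equal to zero therefore defines a linear strategy $\gamma^k$ of the form (1). For this chain,
$$V_k=\operatorname{range}T_{k+1}+\dots+\operatorname{range}T_n. \tag{5}$$
By (4), $g_{\pi_{k+1}}$ is orthogonal to every summand, so (2) holds. ∎

**Example 1.** Take three scalar players with $g_2=(1,1,1)$ and $g_3=(1,1,2)$. In the order $(1,2,3)$, the leader must announce $u^1=-u^2-u^3$. The linear part of $\bar J_3$ is then $u^3$, which no strategy of player 2 can remove. In the order $(1,3,2)$, the strategies $u^1=-u^2-2u^3$ and $u^3=0$ are optimal.

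More generally, let $g_i=\sum_{j=1}^ne_j+\sum_{j=3}^ie_j$ for $2\le i\le n$. No entry of $G$ is zero. Since $g_i-g_{i-1}=e_i$, condition (ii) forces $i\prec i-1$ for $i\geq3$. So $(1,n,n-1,\dots,2)$ is the only candidate. It is admissible by Theorem 3.3 below.

### 3.2. A free hierarchy

A nonempty set $K\subseteq F$ is an *autonomous group* if
$$g_i\ne0\quad\text{and}\quad g_{ij}=0\qquad\text{for all }i\in K,\ j\notin K.$$
The *influence graph* has an arc $j\to i$ whenever $g_{ij}\ne0$. Call the leader and the followers with $g_i=0$ *sources*.

No path from a source enters an autonomous group. Conversely, if some followers cannot be reached from a source, they form an autonomous group. Thus there is no autonomous group exactly when every follower can be reached from a source.

Example 1 shows that a valid choice at the top can leave no valid choice below. We therefore fill the hierarchy from the bottom. The next lemma uses the standard notion of a dominator in a directed graph [7].

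**Lemma 3.2.** *If $G$ has no autonomous group, there is a follower $t$ such that*

*(a) the columns of block $t$ lie in the span of the columns of the other blocks;*

*(b) the matrix obtained by deleting row $t$ and block $t$ has no autonomous group.*

*Proof.* For a player $j$, let $D(j)$ be the set of followers $i\ne j$ such that every path from a source to $i$ contains $j$. Put $P=\{j:D(j)\ne\emptyset\}$. Every follower outside $P$ satisfies (b). Suppose that none of them satisfies (a). Then, for each $t\in F\setminus P$, the row space of $G$ contains a nonzero vector $z_t$ supported on block $t$.

Let $j\in P$. The set $D(j)$ contains no source, and
$$i\in D(j),\quad g_{il}\ne0\quad\Longrightarrow\quad l\in D(j)\cup\{j\}. \tag{6}$$
Indeed, otherwise a path to $l$ that avoids $j$ could be extended to $i$. Since $D(j)$ is not autonomous, it contains a follower $c(j)$ with $g_{c(j),j}\neq0$.

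Let $\delta(j)$ be the length of a shortest path from a source to $j$. If $l\in D(j)$, then $\delta(l)>\delta(j)$. By (6), the vector $g_{c(j)}$ therefore vanishes on every block $l\ne j$ with $\delta(l)\le\delta(j)$.

We claim that the vectors $g_{c(j)}$, $j\in P$, and $z_t$, $t\in F\setminus P$, are linearly independent. Consider a vanishing linear combination. If some $j\in P$ has a nonzero coefficient, choose one with least $\delta(j)$. Then $g_{c(j)}$ is the only term that contributes to block $j$, which is impossible. So only the $z_t$ occur, and they have disjoint supports. This proves the claim, and hence
$$\operatorname{rank}G\ge|P\cup F|.$$

If some follower has $g_i=0$, then $\operatorname{rank}G\le n-2<|F|$, a contradiction. Otherwise the leader is the only source, so $1\in P$. Then $\operatorname{rank}G\ge n$, although $G$ has only $n-1$ rows. ∎

We can now state the existence theorem.

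**Theorem 3.3.** *Under Assumption 1 the following are equivalent.*

1. *Some hierarchy has an optimal chain of affine strategies.*
2. *Some hierarchy has an optimal chain of strategies that are Lipschitz near $0$.*
3. *There is no autonomous group.*

*If $G$ is rational and these conditions hold, an admissible hierarchy and an optimal affine chain can be computed in polynomial time.*

*Proof.* Clearly 1 implies 2.

Assume 2, and suppose that $K$ is autonomous. Let $i=\pi_{k+1}$ be its highest member. Then $g_i\ne0$, and $g_i$ vanishes on $S_k$. For small $s>0$, let $u(s)\in V_k$ have blocks $-sg_{ij}$ for $j\notin S_k$. The Lipschitz property gives $u(s)=O(s)$. Hence
$$J_i(u(s))=J_i(0)-s\langle g_i,g_i\rangle+o(s)<J_i(0),$$
contrary to optimality. So 2 implies 3.

Assume 3. Take $t$ from Lemma 3.2, set $\pi_n=t$, and delete row $t$ and block $t$. By (b), this step can be repeated until only the leader remains. When $\pi_k$ is chosen, the current matrix is $G[S_k,S_k]$, and (a) says that (4) is solvable. Lemma 3.1 now gives 1.

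Conditions (a) and (b) can be tested by rank computations and graph searches on submatrices of $G$. The chain is obtained by solving (4) and inverting $T$. All these operations take polynomial time. ∎

For scalar players, the theorem gives a statement about elimination with simultaneous row and column permutations.

**Corollary 3.4.** *Let $A\in\mathbb R^{r\times r}$ and $b\in\mathbb R^r$. The following are equivalent.*

1. *For some permutation matrix $\Pi$, all $r$ leading principal minors of $[\Pi b\mid \Pi A\Pi^\top]$ are nonzero.*
2. *The matrix $[b\mid A]$ has rank $r$, and there is no nonempty index set $K$ with $b_i=0$ and $a_{ij}=0$ for all $i\in K$, $j\notin K$.*

*Proof.* Either condition makes the rows of $G=[b\mid A]$ independent. In that case Lemma 3.1(ii) says that the square matrices $G[S_k,S_{k-1}]$ are nonsingular. Apply Theorem 3.3. ∎

## 4. Construction of Strategies with Bounded Gain

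A strategy is of little use if it answers a small deviation with an enormous reaction. In this section we show that the choice of hierarchy also protects against near cancellations.

### 4.1. Gain and layers

Decisions are measured in the $\ell_1$ norm $\|\cdot\|$, and matrices in the induced norm. The sensitivity of follower $i$ to player $j$ is the dual norm $w_{ij}=\|g_{ij}\|_\infty$. The *gain* of an affine chain is the least $\Gamma$ such that
$$\max_{j\in S_k}\|u^j\|\le\Gamma\max_{j\notin S_k}\|u^j\|\qquad(u\in V_k,\ 1\le k<n).$$
It bounds the full reaction to any joint deviation, including reactions to other reactions.

Let $\kappa\ge1$ and $1\le L\le n-1$. The game is *$(\kappa,L)$-layered* if there are numbers $\ell(1)=0$ and $\ell(i)\in\{1,\dots,L\}$, $i\in F$, such that
$$\sum_{j:\,\ell(j)\ge\ell(i)}w_{ij}\le\kappa\sum_{j:\,\ell(j)<\ell(i)}w_{ij}\qquad(i\in F). \tag{7}$$
Every game without an autonomous group is layered for some $\kappa$ and $L$. To see this, list the players in the order of a graph search from the sources, starting with the leader, and give each his own layer.

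**Example 2.** Let $g_2=(1,1,1)$ and $g_3=(1,1+\varepsilon,2)$, where $0<\varepsilon\le1$. This game is $(4,1)$-layered, and the hierarchy $(1,2,3)$ is admissible. But it forces $u^2=-u^3/\varepsilon$. So (7) does not bound the gain in a fixed hierarchy.

The construction uses the following selection step. It follows the idea of partial pivoting, which is also the source of the doubling estimate in Theorem 4.3 (see [11]).

**Lemma 4.1.** *Let $M_j$, $j\in S$, be matrices with $|S|-1$ rows and at least one column each, and let $\lambda_j>0$. There are $t\in S$ and matrices $R_j$, $j\in S\setminus\{t\}$, such that*
$$M_t+\sum_{j\ne t}M_jR_j=0,\qquad\|R_j\|\le\lambda_j/\lambda_t.$$

*Proof.* Keep a current column $a_j$ in each $M_j$, starting with its first column. These $|S|$ vectors satisfy a nontrivial relation $\sum v_ja_j=0$. Choose $s$ maximizing $|v_s|/\lambda_s$. Then
$$a_s+\sum_{j\ne s}(v_j/v_s)a_j=0,\qquad |v_j/v_s|\le\lambda_j/\lambda_s.$$
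Record this relation, move to the next column of $M_s$, and repeat. Eventually some matrix $M_t$ has a recorded relation for each of its columns. These relations define the $R_j$. Each column of $R_j$ has at most one nonzero entry, of modulus at most $\lambda_j/\lambda_t$. ∎

### 4.2. The construction

Assume (7), and relabel the followers so that $\ell(1)\le\ell(2)\le\dots\le\ell(n)$. These labels stay fixed; the hierarchy that we construct need not respect them. Start with
$$S=\{1,\dots,n\},\qquad\lambda_j=(2n^2\kappa)^{L-\ell(j)}.$$
For $k=n,n-1,\dots,2$, perform the following two steps.

**Selection.** Apply Lemma 4.1 to the matrices $G[S,j]$, $j\in S$. There is one exception: if $G[S,S]$ has a zero row, first discard one such row and the leader's matrix, and put $R_1=0$. Set $\pi_k=t$ and $R_{jk}=R_j$.

**Update.** Remove $t$ from $S$. For each integer $h\ge0$ with $2^h<n$, multiply by $4$ all weights $\lambda_j$ with $j\le2^h\lceil t/2^h\rceil$. Then multiply by $n^2$ all weights with $j<t$.

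The selection solves (4). Before the update, it also gives
$$\lambda_tw_{it}\le\sum_{j\in S\setminus\{t\}}\lambda_jw_{ij}\qquad(i\in S\cap F). \tag{8}$$
Thus removing $t$ costs each row at most half of its weighted size. The update keeps these losses from accumulating. Its dyadic pattern is borrowed from binary indexed trees [3]. One update multiplies $\lambda_j$ by a factor $f(j)$ that is nonincreasing in $j$ and satisfies
$$1\le f(j)\le4n^4. \tag{9}$$

**Lemma 4.2.** *The construction never selects the leader.*

*Proof.* Fix a follower $i$ and write $i-1=2^{h_1}+\dots+2^{h_q}$ with $h_1>\dots>h_q\ge0$. Then $2^q\le i$, so $4^q\le n^2$. Split $\{1,\dots,i-1\}$ into consecutive intervals $B_1,\dots,B_q$ of lengths $2^{h_1},\dots,2^{h_q}$. Put $B_{q+1}=\{i,\dots,n\}$ and
$$\mu_a=\sum_{j\in S\cap B_a}\lambda_jw_{ij}\qquad(1\le a\le q+1).$$
Since $\sum_{a\ge1}4^{-a}=1/3$, we have
$$\max_{a\le p}4^a\mu_a\ge3\sum_{a\le p}\mu_a\qquad(1\le p\le q). \tag{10}$$
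We prove that at the start of each stage, $1\in S$ and every follower $i\in S$ satisfies
$$\max_{a\le q}4^a\mu_a\ge4^{q+1}\mu_{q+1}. \tag{11}$$

*The initial stage.* By (7) and the choice of weights, $\sum_{a\le q}\mu_a\ge2n^2\mu_{q+1}$. By (10), the left side of (11) is at least $6n^2\mu_{q+1}$, which suffices.

*The leader stays.* Assume (11). In the exceptional case of the selection, $t\ne1$ by construction. Otherwise let $i$ be the follower in $S$ with the smallest label. For this follower, $\mu_1=\lambda_1w_{i1}$ and $\mu_2=\dots=\mu_q=0$, so (11) gives $\mu_1\ge4\mu_{q+1}$. If $t=1$, then (8) gives $\mu_1\le\mu_{q+1}$. Both numbers then vanish, and row $i$ of $G[S,S]$ is zero. This is the exceptional case, a contradiction.

*Inequality (11) is preserved.* Fix a follower $i\in S\setminus\{t\}$. Let $\mu_b'$ be the value of $\mu_b$ after the update, divided by $f(i)$. Since $f$ is nonincreasing, $\mu'_{q+1}\le\mu_{q+1}$, and $\mu_b'\ge\mu_b$ whenever $b\le q$ and $t\notin B_b$.

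Let $a\le q$ attain the maximum in (11). It is enough to find $b\le q$ with $4^b\mu_b'\ge4^a\mu_a$. If $t\notin B_a$, take $b=a$.

Suppose that $t\in B_a$. The right endpoint of $B_a$ is $2^{h_a}\lceil t/2^{h_a}\rceil$, and it is less than $i$. Hence
$$f(j)\ge4f(i)\quad(j\in B_a),\qquad f(j)\ge4n^2f(i)\quad(j\in B_b,\ b<a). \tag{12}$$
Let $z=\mu_a-\lambda_tw_{it}$. By the choice of $a$ and by (11), $\sum_{b=a+1}^{q+1}\mu_b\le\mu_a/3$. So (8) yields
$$\mu_a-z\le z+\sum_{b<a}\mu_b+\frac{\mu_a}{3}.$$
If $z\ge\mu_a/4$, then (12) gives $\mu_a'\ge4z\ge\mu_a$, and we take $b=a$. Otherwise $\sum_{b<a}\mu_b>\mu_a/6$. By (10), some $b<a$ has $4^b\mu_b\ge\mu_a/2$. Then (12) gives
$$4^b\mu_b'\ge2n^2\mu_a\ge4^a\mu_a.$$
This completes the induction. ∎

**Theorem 4.3.** *Let $\kappa\ge1$ and $1\le L\le n-1$. For games satisfying Assumption 1, the following hold.*

1. *Every $(\kappa,L)$-layered game has a hierarchy with an optimal affine chain of gain at most $(16n^6)^{n-1}\kappa^L$.*
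2. *There is a $(\kappa,L)$-layered game with $n$ scalar players in which every optimal affine chain, for every hierarchy, has gain at least $\kappa^L$.*
3. *Every game with an optimal affine chain of gain at most $\kappa$ is $(\kappa,n-1)$-layered.*

*Proof.* 1. By Lemma 4.2, the construction produces a hierarchy and solutions of (4). Take the optimal chain defined from them in Lemma 3.1. Let $\lambda^{(l)}$ be the weights at the start of stage $l$, and let $\lambda^{(1)}$ be the final weights. The weights are at least $1$ and never decrease. By (9), they never exceed
$$\Lambda=(2n^2\kappa)^L(4n^4)^{n-1}.$$

Let $u\in V_k$ satisfy $\|u^j\|\le1$ for $j\notin S_k$. By (5), $u=\sum_{s>k}T_sy_s$ for some vectors $y_s$. Put $z_l=\sum_{s>l}T_sy_s$, so that $z_n=0$ and $z_k=u$. We claim that
$$\|z_l^j\|\le(2^{n-l}-1)\lambda_j^{(l)}\qquad(j\in S_l,\ k\le l\le n).$$
This is clear for $l=n$. Suppose that it holds for some $l>k$, and put $t=\pi_l$. Since $u^t=y_l+z_l^t$, we have $\|y_l\|\le2^{n-l}\lambda_t^{(l)}$. For $j\in S_{l-1}$ it follows that
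$$\|z_{l-1}^j\|\le\|z_l^j\|+\|R_{jl}\|\,\|y_l\|\le(2^{n-l+1}-1)\lambda_j^{(l)}.$$
As $\lambda_j^{(l)}\le\lambda_j^{(l-1)}$, the claim follows. Taking $l=k$ bounds the gain by $2^{n-1}\Lambda\le(16n^6)^{n-1}\kappa^L$.

2\. For $2\le i\le L+1$, take $g_i=e_{i-1}-\kappa e_i$ and $\ell(i)=i-1$. For $i>L+1$, take $g_i=e_1-e_i$ and $\ell(i)=1$. Then (7) holds. In any admissible hierarchy, Lemma 3.1(ii) gives $1\prec2\prec\dots\prec L+1$.

Write $L+1=\pi_{k+1}$. Take $u\in V_k$ with $u^{L+1}=1$ and all lower ranked decisions zero. By (2), $u$ is orthogonal to $g_2,\dots,g_{L+1}$. Hence $u^1=\kappa^L$.

3\. Put $\ell(\pi_k)=k-1$. For $i=\pi_{k+1}$, choose $u\in V_k$ with $\|u^j\|=1$ and $\langle g_{ij},u^j\rangle=w_{ij}$ for all $j\notin S_k$. By (2),
$$\sum_{j\notin S_k}w_{ij}=-\sum_{j\in S_k}\langle g_{ij},u^j\rangle\le\kappa\sum_{j\in S_k}w_{ij},$$
which is (7). ∎

## 5. Constrained Hierarchies

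The leader may have only partial control of the ranking. Suppose first that the followers are divided into ordered *seniority classes*, and that only the order inside each class is free. This includes prescribing who is second or who is last.

For a class $C$, let $A$ consist of the leader and all more senior classes. Let the columns of $N$ be a basis of $\ker G[A,A]$. This kernel is nonzero, because $G[A,A]$ has $|A|-1$ rows.

**Proposition 5.1.** *An admissible hierarchy respecting the classes exists if and only if the following hold for every class $C$.*

*(a) The equation $G[A,C]+G[A,A]X=0$ has a solution $X$.*

*(b) For one, and hence every, such solution, the matrix*
$$\bar G=\big[\,G[C,A]N\ \big|\ G[C,C]+G[C,A]X\,\big]$$
*has no autonomous group, where its first block is regarded as the leader's.*

*For rational $G$, this can be decided and a hierarchy found in polynomial time.*

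*Proof.* At the levels occupied by $C$, the equations (4) depend only on the set $A$ and on the order inside $C$. So the classes can be treated separately.

Suppose that these equations hold, and restrict them to the rows in $A$. Induction down the class shows that every column of $G[A,C]$ lies in the column space of $G[A,A]$. Thus (a) is necessary.

Assume (a). Consider a vector with component $x$ on $A$, component $y$ on $C$, and zero elsewhere. The rows in $A$ annihilate it exactly when $x=N\xi+Xy$ for some $\xi$. The rows in $C$ then take the values $\bar G(\xi,y)$. Consequently, for any order of $C$, the equations (4) for $G$ at these levels are solvable exactly when those for $\bar G$ are. Apply Lemma 3.1 and Theorem 3.3 to the game (3) with matrix $\bar G$. ∎

Requirements on pairs of followers behave differently.

**Theorem 5.2.** *Given a rational $G$ and a list of requirements $i\prec j$, it is NP-complete to decide whether an admissible hierarchy satisfies them. This remains true when all players are scalar, the costs are (3) with $g_i\in\{0,1\}^n$, and each follower occurs in at most one requirement.*

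*Proof.* Membership in NP follows from Lemma 3.1(iii). We reduce from Betweenness, which is NP-complete [10]. Its input is a finite set $E$ and a list of triples $(a,b,c)$ of distinct elements. The question is whether some linear order of $E$ puts $b$ between $a$ and $c$ in every triple.

Let a *clause* $\sigma=(Y;x_1,x_2)$, where $x_1,x_2\notin Y$, demand that some element of $Y$ precede $x_1$ or $x_2$. A triple $(a,b,c)$ is equivalent to the two clauses $(\{a,c\};b,b)$ and $(\{b\};a,c)$.

For each $x\in E$, introduce followers $x$ and $\alpha_x$. For each clause $\sigma=(Y;x_1,x_2)$, introduce a follower $\alpha_\sigma$, followers $p_{\sigma s},q_{\sigma s}$ for $s=1,2$, and followers $r_{\sigma y}$ for $y\in Y$. Their gradients are as follows.

| Follower | Gradient |
|---|---|
| $\alpha_x$, $\alpha_\sigma$ | $e_1$ |
| $x$ | $e_{\alpha_x}$ |
| $q_{\sigma s}$ | $e_{\alpha_{x_s}}+e_{q_{\sigma s}}$ |
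| $r_{\sigma y}$ | $e_y$ |
| $p_{\sigma1}$ | $e_{\alpha_\sigma}$ |
| $p_{\sigma2}$ | $e_{\alpha_\sigma}+\sum_{y\in Y}e_{r_{\sigma y}}$ |

The requirements are $p_{\sigma s}\prec q_{\sigma s}$.

Suppose that an admissible hierarchy satisfies them. We apply Lemma 3.1(ii) three times. The vector $g_{r_{\sigma y}}$ gives $y\prec r_{\sigma y}$. The vector $g_{q_{\sigma s}}-g_{x_s}$ gives $q_{\sigma s}\prec x_s$. The vector $g_{p_{\sigma2}}-g_{p_{\sigma1}}$ gives $r_{\sigma y}\prec p_{\sigma s}$ for some $y\in Y$ and some $s$. For these,
$$y\prec r_{\sigma y}\prec p_{\sigma s}\prec q_{\sigma s}\prec x_s.$$
So the induced order of $E$ satisfies every clause.

Conversely, take an order of $E$ that satisfies the clauses. Rank the leader first, then all the $\alpha$'s, and then $E$ in this order. Attach to each $x\in E$, just before it, the pairs $p_{\sigma s},q_{\sigma s}$ with $x_s=x$. Attach just after it the followers $r_{\sigma x}$. The requirements hold, and it remains to check Lemma 3.1(ii).

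The followers split into the families listed below. Gradients from different families have disjoint supports, so it suffices to check nonzero combinations within one family.

- *All the $\alpha$'s.* The combination is a multiple of $e_1$, and the leader is above them.
- *The $r_{\sigma y}$ with a given $y$.* The combination is a multiple of $e_y$, and $y$ is above them.
- *An element $x$ and the $q_{\sigma s}$ with $x_s=x$.* If the entry at $\alpha_x$ is nonzero, we are done. Otherwise at least two members are used. The highest of them is some $q_{\sigma s}$, and the entry at this player is nonzero.
- *A pair $p_{\sigma1},p_{\sigma2}$.* If the entry at $\alpha_\sigma$ is nonzero, we are done. Otherwise both members are used, and the entries at all $r_{\sigma y}$, $y\in Y$, are nonzero. The clause gives $y\prec x_s$ for some $y$ and $s$, and hence $r_{\sigma y}\prec p_{\sigma s}$.

Thus the hierarchy is admissible. ∎

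## 6. Conclusion

In a fixed hierarchy, the existence of optimal affine strategies depends on the numerical values of the followers' gradients. For unconstrained games satisfying Assumption 1, we have shown that this dependence disappears when the hierarchy may be chosen: only the zero pattern matters. The ranking can also be chosen so that the gain is controlled by $n$ and the relative strength of the influences. Seniority classes leave the existence problem polynomial, whereas requirements on disjoint pairs make it NP-complete.

The exponent of $\kappa$ in Theorem 4.3 is optimal. We do not know whether the factor $(16n^6)^{n-1}$ can be replaced by $C^n$ for an absolute constant $C$. The choice of hierarchy for bounded decision spaces, and for dynamic games with causality constraints, also remains to be studied.
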